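# A Short Proof of Convergence of the Markov Chain Simulation Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a Markov chain on an arbitrary measurable space with an invariant probability measure $\pi$. Athreya, Doss and Sethuraman showed that if an aperiodic minorization condition holds on a set accessible from $\pi$-almost every point, then the chain converges to $\pi$ in total variation from $\pi$-almost every point. We give a one-page proof whose only analytic tools are the Hahn decomposition and Fatou's lemma. It needs no recurrence, splitting, coupling, renewal theory or transition densities. We also derive their companion theorem on averages, in which aperiodicity is not assumed.

*Key words and phrases:* Markov chain Monte Carlo, Doeblin condition, small sets, ergodic theorem.

## 1 Introduction

Let $\pi$ be a probability measure on a measurable space $(\mathcal X,\mathcal B)$ from which we cannot sample directly. In the Markov chain simulation method one finds a transition function $P$ satisfying

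$$\pi(C)=\int\pi(dx)P(x,C)\quad\text{for all }C\in\mathcal B,\tag{1.1}$$

runs the corresponding chain $X_0,X_1,\ldots$, and treats a late term as a draw from $\pi$. To justify this, one needs checkable conditions under which the law of $X_n$ approaches $\pi$. Athreya, Doss and Sethuraman (1992, 1996) supplied such conditions. Our purpose is to give a much simpler proof of their theorem.

We write $P_x$ and $E_x$ for probability and expectation when $X_0=x$, and $T(A)=\inf\{n\ge1:X_n\in A\}$. For a transition function $K$, put $\mu K=\int\mu(dx)K(x,\cdot)$ and $Kf=\int K(\cdot,dy)f(y)$. The distance between two probability measures is

$$\|\mu-\nu\|=\sup_{C\in\mathcal B}|\mu(C)-\nu(C)|.$$

A set $E\in\mathcal B$ is *small* if there are an integer $N\ge1$, a number $\eta\in(0,1]$ and a probability measure $\phi$ such that $P^N(y,\cdot)\ge\eta\phi$ for all $y\in E$.

The following are Theorems 1 and 2 of Athreya, Doss and Sethuraman (1992), with the same hypotheses and conclusions. In particular, $\mathcal B$ need not be countably generated.

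**Theorem 1** *Assume (1.1). Let $A\in\mathcal B$, a probability measure $\rho$ with $\rho(A)=1$, a number $\epsilon>0$ and an integer $n_0\ge1$ satisfy*

$$\pi\{x:P_x(T(A)<\infty)>0\}=1\tag{1.2}$$

*and*

$$P^{n_0}(x,\cdot)\ge\epsilon\rho\quad\text{for all }x\in A.\tag{1.3}$$

*Let $\mathcal M$ be the set of $m\ge1$ for which some $\epsilon_m>0$ satisfies $P^m(x,\cdot)\ge\epsilon_m\rho$ for all $x\in A$, and assume that*

$$\text{g.c.d.}(\mathcal M)=1.\tag{1.4}$$

*Then for some $D_0\in\mathcal B$,*

$$\pi(D_0)=1\quad\text{and}\quad\|P^n(x,\cdot)-\pi\|\to0\ \text{ for all }x\in D_0.\tag{1.5}$$

**Theorem 2** *Assume only (1.1), (1.2) and (1.3). Then for $\pi$-almost all $x$,*

$$\Big\|\frac1{n_0}\sum_{r=0}^{n_0-1}P^{mn_0+r}(x,\cdot)-\pi\Big\|\to0\quad\text{as }m\to\infty\tag{1.6}$$

*and*

$$\Big\|\frac1n\sum_{j=1}^nP^j(x,\cdot)-\pi\Big\|\to0\quad\text{as }n\to\infty.\tag{1.7}$$

*If $f$ is measurable and $\int|f|\,d\pi<\infty$, then for $\pi$-almost all $x$,*

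$$P_x\Big\{\frac1n\sum_{j=1}^nf(X_j)\to\int f\,d\pi\Big\}=1\tag{1.8}$$

*and*

$$\frac1n\sum_{j=1}^nE_xf(X_j)\to\int f\,d\pi.\tag{1.9}$$

We now describe earlier approaches, none of which our proofs rely on. The model for a simple proof is the argument of Doeblin; see Doob (1953, p. 197).

**Theorem 3** *If (1.1) holds and $\mathcal X$ itself is small, with constants $N$ and $\eta$, then $\|P^{mN}(x,\cdot)-\pi\|\le(1-\eta)^m$ for all $x$ and $m$.*

When the minorization holds only on a subset, the usual course is to prove that the chain keeps returning to that subset. Athreya, Doss and Sethuraman adjoin an artificial state, prove it positive recurrent, apply the discrete renewal theorem, and transfer the result back to the original chain. Roberts and Rosenthal (2004) use coupling in place of the renewal theorem, and so need recurrence for a pair of chains. Asmussen and Glynn (2011) obtain Harris recurrence from Birkhoff's ergodic theorem for irreducible chains with a transition density and a stationary distribution. A particularly short coupling argument is that of Kulik and Scheutzow (2015), who prove the following; see also Scheutzow and Schindler (2021).

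**Theorem 4** *Let $\mathcal B$ be countably generated, let the diagonal of $\mathcal X\times\mathcal X$ be measurable, and assume (1.1). Suppose that for $\pi\otimes\pi$-almost all $(y,z)$ there is an $n$ for which $P^n(y,\cdot)$ and $P^n(z,\cdot)$ are not mutually singular. Then (1.5) holds.*

Their proof requires a measurable family of maximal couplings and a recurrence lemma. The lemma in turn uses martingale convergence and Birkhoff's theorem.

Closer to this paper are the proofs that work directly with measures. Hairer and Mattingly (2008) and Cañizo and Mischler (2021) localize Doeblin's argument by means of a Lyapunov function, which Theorem 1 does not provide. The closest work is that of Forré (2026), whose criterion is as follows.

**Theorem 5** *Assume (1.1), and suppose that the absolutely continuous parts of the $P^n(x,\cdot)$ have jointly measurable densities with respect to $\pi$. Suppose that the mass of the part of $P^n(x,\cdot)$ singular to $\pi$ tends to $0$ for all $x$, and that the mass of the part of $\pi$ singular to $P^n(x,\cdot)$ tends to $0$ for $\pi$-almost all $x$. Then $\|\mu P^n-\pi\|\to0$ for every probability measure $\mu$.*

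Forré's proof has two stages. For initial laws bounded by a multiple of $\pi$, he uses the monotonicity of the distance and applies Doeblin's argument to the positive and negative parts of the difference. He then reaches other initial laws by waiting until the singular part is small and truncating the density. To obtain Theorem 1 in this way, one would still have to deduce from (1.2)–(1.4) that the singular part dies out.

We use the same monotonicity and the same cancellation of positive against negative mass, but apply them directly to $P^n(x,\cdot)-\pi$. This gives, for every $x$ and every small set $E$,

$$\lim_n\|P^n(x,\cdot)-\pi\|\le\liminf_nP^n(x,E^c)+\pi(E^c).\tag{1.10}$$

The point is that only a *lower* limit appears on the right. By Fatou's lemma and (1.1), the right side has $\pi$-integral at most $2\pi(E^c)$, and under the hypotheses of Theorem 1 this can be made as small as we please. This one step replaces the recurrence argument, the Lyapunov function and the second stage of Forré's proof. We have not seen it used for this purpose before, and it is the contribution of this paper. The other ingredients are known and are credited where they appear.

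Section 2 contains the proofs, that of Theorem 1 being complete at the end of Section 2.2. Section 3 identifies the starting points from which the chain converges.

## 2 Ergodic Theorems by Contraction on General State Spaces

In Section 2.1 we prove convergence when there are small sets of measure arbitrarily close to one. In Section 2.2 we exhibit such sets under the hypotheses of Theorem 1. Section 2.3 deduces Theorem 2, and Section 2.4 shows that the method also gives Theorems 3 and 4.

### 2.1 State Spaces Exhausted by Small Sets

**Proposition 1** *Assume (1.1), and suppose that there are small sets $E_1,E_2,\ldots$ with $\pi(E_k)\to1$. Then (1.5) holds.*

We first record Doeblin's contraction, keeping track of the mass that lies outside the small set.

**Lemma 1** *Let $K$ be a transition function and let $\mu,\nu,\phi$ be probability measures. Then $\|\mu K-\nu K\|\le\|\mu-\nu\|$. If $\eta>0$ and $K(y,\cdot)\ge\eta\phi$ for all $y$ in a set $E\in\mathcal B$, then*

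$$\|\mu K-\nu K\|\le(1-\eta)\|\mu-\nu\|+\eta\big(\mu(E^c)+\nu(E^c)\big).\tag{2.1}$$

**Proof** The Hahn decomposition gives $\mu-\nu=\alpha-\beta$, where $0\le\alpha\le\mu$, $0\le\beta\le\nu$, and both $\alpha$ and $\beta$ have mass $d=\|\mu-\nu\|$. If $\alpha K$ and $\beta K$ both dominate $c\phi$, then

$$\mu K-\nu K=(\alpha K-c\phi)-(\beta K-c\phi)$$

is a difference of two nonnegative measures of mass $d-c$, so $\|\mu K-\nu K\|\le d-c$. For the first assertion take $c=0$. For the second take $c=\eta\min\{\alpha(E),\beta(E)\}$, which is at least $\eta\big(d-\mu(E^c)-\nu(E^c)\big)$. ◇

**Proof of Proposition 1** Fix $x$. By Lemma 1 and (1.1), $d_n(x)=\|P^n(x,\cdot)-\pi\|$ decreases to a limit $d(x)$. Fix $k$, and let $N$ and $\eta$ be the constants of the small set $E_k$. Inequality (2.1) with $K=P^N$, $\mu=P^n(x,\cdot)$ and $\nu=\pi$ reads

$$d_{n+N}(x)\le(1-\eta)d_n(x)+\eta\big(P^n(x,E_k^c)+\pi(E_k^c)\big).$$

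Take the lower limit in $n$, subtract $(1-\eta)d(x)$ and divide by $\eta$. The result is (1.10):

$$d(x)\le u_k(x):=\liminf_nP^n(x,E_k^c)+\pi(E_k^c).\tag{2.2}$$

The function $u_k$ is measurable, and by Fatou's lemma and (1.1),

$$\int u_k\,d\pi\le2\pi(E_k^c)\to0\quad\text{as }k\to\infty.$$

Hence $D_0=\{x:\inf_ku_k(x)=0\}$ belongs to $\mathcal B$ and has $\pi$-measure one. By (2.2), $d(x)=0$ for all $x\in D_0$. ◇

We integrated $u_k$ and never $d$, so the measurability of $d$ is not an issue. This is why no assumption on $\mathcal B$ is needed.

### 2.2 Proof of Theorem 1

It remains to produce the sets $E_k$. The construction is standard (compare Section 5.5 of Meyn and Tweedie (1993)), and we give it in full.

**Proof of Theorem 1** The set $\mathcal M$ is closed under addition: since $\rho(A)=1$, for $m,m'\in\mathcal M$ and $x\in A$ we have

$$P^{m+m'}(x,\cdot)\ge\epsilon_m\,\rho P^{m'}\ge\epsilon_m\epsilon_{m'}\rho.$$

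The differences of elements of $\mathcal M$ therefore form a subgroup of $\mathbb Z$ containing $\mathcal M$, and by (1.4) this subgroup is $\mathbb Z$. So $\mathcal M$ contains two consecutive integers $q$ and $q+1$. It then contains every $m\ge q^2$, because we can write $m=aq+r=(a-r)q+r(q+1)$ with $0\le r<q\le a$.

Let

$$E_k=\{x:P^j(x,A)\ge1/k\ \text{ for some }1\le j\le k\}.\tag{2.3}$$

These sets increase to the set in (1.2), so $\pi(E_k)\to1$. Put $N=q^2+k$. If $x\in E_k$ and $j$ is as in (2.3), then

$$P^N(x,\cdot)\ge\int_AP^j(x,dy)P^{N-j}(y,\cdot)\ge\Big(\frac1k\min_{q^2\le m<N}\epsilon_m\Big)\rho.$$

Thus $E_k$ is small, and Proposition 1 applies. ◇

### 2.3 Proof of Theorem 2

Throughout this section we assume (1.1)–(1.3). Following Athreya, Doss and Sethuraman, we consider the chain at multiples of $n_0$ and restrict $\pi$ to the points from which that chain can reach $A$. Put

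$$Q=P^{n_0},\qquad S=\frac1{n_0}\sum_{r=1}^{n_0}P^r,\qquad A_0=\Big\{x:\sum_{m\ge1}Q^m(x,A)>0\Big\}.$$

Theorem 2 will follow from Theorem 1 and the next two lemmas.

**Lemma 2** *We have $\pi(A_0)>0$, and the probability measure $\pi_0=\pi(\cdot\cap A_0)/\pi(A_0)$ satisfies $\pi_0Q=\pi_0$ and $\pi_0S=\pi$.*

**Proof** If $\pi(A)=0$, then (1.1) gives $P^j(x,A)=0$ for all $j$ and $\pi$-almost all $x$, contrary to (1.2). Since $A\subset A_0$ by (1.3), we get $\pi(A_0)>0$.

If $Q(x,A_0)>0$, then $\sum_{m\ge2}Q^m(x,A)>0$, and so $x\in A_0$. Hence

$$\pi(C\cap A_0)=\int_{A_0}\pi(dx)Q(x,C\cap A_0)\le\int_{A_0}\pi(dx)Q(x,C).$$

This says that $\pi_0\le\pi_0Q$. Both are probability measures, so they are equal.

It follows that $\pi'=\pi_0S$ is invariant for $P$, and hence for $S$. Also $\pi'\le\pi/\pi(A_0)$, so every $\pi$-null set is $\pi'$-null. Now $S^j\ge n_0^{-j}P^j$ for all $j$, and $S(x,\cdot)\ge(\epsilon/n_0)\rho$ for $x\in A$. Theorem 1 therefore applies to $S$ with either $\pi$ or $\pi'$ as the invariant measure. For $\pi'$-almost all $x$, the sequence $S^n(x,\cdot)$ thus converges both to $\pi$ and to $\pi'$, and so $\pi'=\pi$. ◇

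The second lemma is needed only for (1.8) and (1.9). It is the classical passage from mean to pointwise convergence through the maximal inequality of Hopf (1954), for which we reproduce the argument of Garsia (1965). Write $\bar K_n=n^{-1}\sum_{j=1}^nK^j$.

**Lemma 3** *Let $K$ be a transition function, on any measurable space, with invariant probability measure $\mu$. If $g\in L^1(\mu)$ and $\bar K_ng\to0$ in $L^1(\mu)$, then $\bar K_ng\to0$ $\mu$-almost everywhere.*

**Proof** By invariance, $K$ is a positive contraction of $L^1(\mu)$ that preserves integrals. Let $h\ge0$ be integrable and let $\lambda>0$. Put $s_0=0$, $s_n=\sum_{j=1}^n(K^jh-\lambda)$ and $M=\max_{0\le n\le N}s_n\ge0$. Since $s_n=Kh-\lambda+Ks_{n-1}$, we have $M\le Kh-\lambda+KM$ almost everywhere on $\{M>0\}$. Integration over this set gives

$$\lambda\,\mu\{M>0\}\le\int Kh\,d\mu+\int KM\,d\mu-\int M\,d\mu=\int h\,d\mu.$$

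Letting $N\to\infty$, we obtain

$$\mu\Big\{\sup_n\bar K_nh>\lambda\Big\}\le\frac1\lambda\int h\,d\mu.\tag{2.4}$$

Given $\delta>0$, choose $k$ with $\int|\bar K_kg|\,d\mu\le\delta$ and a bounded measurable $b$ with $\int|g-b|\,d\mu\le\delta$. Then $h=|g-(b-\bar K_kb)|$ has integral at most $3\delta$. By telescoping,

$$|\bar K_n(b-\bar K_kb)|\le\frac{2k}{n}\sup|b|,$$

so $\limsup_n|\bar K_ng|\le\sup_n\bar K_nh$ almost everywhere. By (2.4), this upper limit exceeds $\lambda$ on a set of measure at most $3\delta/\lambda$. Let $\delta\to0$ and then $\lambda\to0$. ◇

**Proof of Theorem 2** The pair $(Q,\pi_0)$ satisfies the hypotheses of Theorem 1 with a one-step minorization. So there is a set $D$ with $\pi_0(D)=1$ such that $\|Q^m(y,\cdot)-\pi_0\|\to0$ for $y\in D$. For $1\le r\le n_0$,

$$\int(\pi_0P^r)(dx)\,P^{n_0-r}(x,D)=\pi_0(D)=1.$$

The set $D'=\{x:P^s(x,D)=1\text{ for some }0\le s<n_0\}$ therefore has measure one under each $\pi_0P^r$, and hence under their average $\pi_0S=\pi$.

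Fix $x\in D'$ and a corresponding $s$. For any sequence of sets $C_m\in\mathcal B$, bounded convergence gives

$$P^{s+mn_0}(x,C_m)-\pi_0(C_m)=\int_DP^s(x,dy)\big(Q^m(y,C_m)-\pi_0(C_m)\big)\to0.\tag{2.5}$$

Since the $C_m$ are arbitrary, $\|P^{s+mn_0}(x,\cdot)-\pi_0\|\to0$. (This way of avoiding questions of measurability appears in Remark 5.7 of Scheutzow and Schindler (2021).) Applying $S$ and using Lemmas 1 and 2, we see that $\|P^nS(x,\cdot)-\pi\|\to0$ along $n=s+mn_0$. This distance is nonincreasing in $n$, because $S$ commutes with $P$, so it tends to zero along all $n$. Taking $n=mn_0-1$ gives (1.6). Cutting the sum in (1.7) into blocks of length $n_0$, with a bounded number of terms left over, gives (1.7).

For the remaining assertions we may suppose that $\int f\,d\pi=0$. Let $P_\pi=\int\pi(dx)P_x$ be the law of the stationary chain. We claim that

$$E_\pi\Big|\frac1n\sum_{j=1}^nf(X_j)\Big|\to0.\tag{2.6}$$

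If $f$ is bounded, then $\int f\,\bar P_lf\,d\pi\to0$ by (1.7) and bounded convergence, and so

$$E_\pi\Big(\sum_{j=1}^nf(X_j)\Big)^2=n\int f^2d\pi+2\sum_{l=1}^{n-1}l\int f\,\bar P_lf\,d\pi=o(n^2).$$

The general case follows by approximating $f$ in $L^1(\pi)$ by bounded functions of mean zero. Indeed, replacing $f$ by $b$ changes the expectation in (2.6) by at most $\int|f-b|\,d\pi$.

Now apply Lemma 3 on the space of paths, with $\mu=P_\pi$, $g=f(X_0)$, and $K(\omega,\cdot)$ the point mass at the shifted path. It gives $n^{-1}\sum_{j=1}^nf(X_j)\to0$ $P_\pi$-almost surely, which is (1.8). Finally, conditioning on $X_0$ in (2.6) shows that $\bar P_nf\to0$ in $L^1(\pi)$, and Lemma 3 with $K=P$ gives (1.9). ◇

### 2.4 Rates of Convergence and Remarks

**Remark 1** Assume (1.1), and let $E$ be small with constants $N$ and $\eta$. Iterating (2.1) gives, for every initial law $\mu$ and every $m\ge1$,

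$$\|\mu P^{mN}-\pi\|\le(1-\eta)^m+\pi(E^c)+\max_{0\le j<m}\mu P^{jN}(E^c).$$

The case $E=\mathcal X$ is Theorem 3. If $\mu\le c\pi$, the last term is at most $c\,\pi(E^c)$. Athreya, Doss and Sethuraman (1992) also give a geometric rate under an additional summability hypothesis. That is a separate result, which we do not treat.

**Remark 2** The method does not depend on being given a small set, and it proves Theorem 4 as well. Under the hypotheses of that theorem, $\Delta_k(y,z)=\|P^k(y,\cdot)-P^k(z,\cdot)\|$ is jointly measurable, being a supremum over a countable generating algebra. It is nonincreasing in $k$, so the sets $F_k=\{\Delta_k>1-1/k\}$ decrease to a $\pi\otimes\pi$-null set. With $\alpha$, $\beta$ and $d$ as in the proof of Lemma 1,

$$d\,(\mu P^k-\nu P^k)=\iint\big(P^k(y,\cdot)-P^k(z,\cdot)\big)\,\alpha(dy)\beta(dz),$$

and therefore

$$d\,\|\mu P^k-\nu P^k\|\le\Big(1-\frac1k\Big)d^2+\frac1k(\mu\otimes\nu)(F_k).$$

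Take $\mu=P^n(x,\cdot)$ and $\nu=\pi$, and pass to the lower limit as in Proposition 1. This gives

$$d(x)^2\le\liminf_n\big(P^n(x,\cdot)\otimes\pi\big)(F_k).$$

By Fatou's lemma, the right side has $\pi$-integral at most $(\pi\otimes\pi)(F_k)$, which tends to zero. Hence (1.5) holds.

## 3 Remarks on the Starting Point

A simulation has to be started somewhere, so it is of interest to know the set $D_0$. Under the hypotheses of Theorem 1, the set constructed in our proof is the largest possible one. Indeed, if $P^n(x,E_k)\to\pi(E_k)$ for each of the sets (2.3), then $u_k(x)=2\pi(E_k^c)\to0$, and so $x\in D_0$. Thus $D_0$ is exactly the set of points from which the chain converges to $\pi$ in total variation, and membership can be tested on the countably many sets $E_k$.

If the starting point is drawn from a law $\mu$ with $\mu(D_0)=1$, the argument in (2.5) shows that $\|\mu P^n-\pi\|\to0$. This covers every $\mu$ that is absolutely continuous with respect to $\pi$.

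The exceptional set cannot be removed, as Example 1 of Kulik and Scheutzow (2015) shows. On $\{0,1,2,\ldots\}$, let $0$ be absorbing, and from any other state let the chain step up with probability $2/3$ and down with probability $1/3$. Theorem 1 applies with $A=\{0\}$ and $\pi=\rho=\delta_0$. From $x\ge1$, however, the chain is absorbed only with probability $2^{-x}$, so that $D_0=\{0\}$.
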